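\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\Lev}{\mathcal{L}(x_0)}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\title{A Front Steepest Descent Method\\ that Provably Spans the Pareto Front}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Improved Front Steepest Descent algorithm of Lapucci and Mansueto was designed to span the whole Pareto front, but its convergence theory, including later extensions, only guarantees stationarity of the computed points. We show that the algorithm can stall at three points on a strongly convex quadratic problem. We then modify its line search and prove, under the assumptions of the original theorem, that the iterate sets become stationary for all Chebyshev scalarizations at once, uniformly in the reference point. As a consequence, the entire front is recovered if the objectives are pseudoconvex, and the iterate sets converge to the Pareto set in Hausdorff distance if they are strictly convex. For $m$ strongly convex objectives with Lipschitz gradients, an $\eps$-approximation of the front is found after accepting $O(\eps^{-(m-1)})$ points, which is the smallest possible order.
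\end{abstract}

\noindent\textbf{Mathematics Subject Classification (2020)} 90C29 $\cdot$ 90C30

\section{Introduction}
We consider the unconstrained multi-objective problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^n}\;F(x)=(f_1(x),\ldots,f_m(x))^T,
\end{equation}
with $m\ge2$ and $F$ continuously differentiable. The goal is to compute a finite set of points that represents all the optimal trade-offs among the objectives, that is, the whole \textit{Pareto front}.

\textit{Front descent methods} pursue this goal by updating a list of nondominated points. They move along steepest descent directions \cite{FS} for subsets of the objectives, and need no grid of weights or reference points. The Front Steepest Descent method was introduced in \cite{CLLS}. Lapucci and Mansueto \cite{LM} observed that it often leaves wide holes in the front and proposed the \textit{Improved Front Steepest Descent} (\texttt{IFSD}) algorithm as a remedy. Their main theorem says that the \textit{linked sequences} of \texttt{IFSD} accumulate only at Pareto-stationary points.

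Later work has extended stationarity from single sequences to whole lists. Lapucci, Mansueto and Pucci \cite{LMP} proved that all points of the list approach stationarity if each iteration starts from a least stationary point, and gave an iteration bound; see also \cite{M}. For a related first-order scheme, Cristofari et al.\ \cite{CDLL} obtain a list of $\eps$-stationary points in $O(\eps^{-2m})$ iterations and $O(|X(\eps)|\eps^{-2m})$ function evaluations, where $X(\eps)$ is the largest list generated. The exponent comes from a hypervolume argument of \cite{CDGR}. None of these guarantees excludes holes, since a list consisting of one stationary point satisfies them all. Convergence to the whole front is known for methods of other kinds, such as stochastic global search with an archive \cite{SLTCT} and, for strongly convex problems, path-following over a grid of weights \cite{BDK}. We know of no such result for front descent methods.

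Here we first show that \texttt{IFSD} itself has no such guarantee: it can stall on the very problem used in \cite{LM} to illustrate it. We then change how stepsizes are tried and accepted, keeping the same directions. Under the assumptions of \cite{LM}, and for any processing order, we prove that all points of the list approach stationarity and that, eventually, the list contains a nearly stationary point of \emph{every} Chebyshev scalarization of \eqref{eq:prob} (Theorem~\ref{thm:main}). The second property is the main novelty. It requires no convexity, and for pseudoconvex objectives it implies convergence to the entire front.

The analysis is quantitative. With Lipschitz gradients, both properties are reached within $O(\eps^{-2m}\log(1/\eps))$ function evaluations in total, so a logarithm replaces the list size in the bound of \cite{CDLL}. For convex problems, $O(\eps^{-2})$ iterations make the whole list $\eps$-stationary, whatever $m$ is. For strongly convex problems, the number of points accepted on the way to an $\eps$-approximation of the front has optimal order.

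Section~\ref{sec:ifsd} recalls \texttt{IFSD}, and Section~\ref{sec:stall} gives the counterexamples. The new algorithm is described in Section~\ref{sec:cfsd} and analyzed in Section~\ref{sec:conv}. Section~\ref{sec:compl} contains the complexity bounds, and Section~\ref{sec:concl} some closing comments.

\section{The Improved Front Steepest Descent algorithm}\label{sec:ifsd}
Vector inequalities are componentwise, and $\one$ is the vector of ones. A point $y$ \textit{dominates} $x$ if $F(y)\le F(x)$ and $F(y)\ne F(x)$. A point $x$ is
\begin{itemize}
\item \textit{Pareto optimal} if no point dominates it;
\item \textit{weakly Pareto optimal} if no $y$ satisfies $F(y)<F(x)$;
\item \textit{Pareto-stationary} if $0\in\operatorname{conv}\{\nabla f_1(x),\ldots,\nabla f_m(x)\}$.
\end{itemize}
The Pareto optimal points form the \textit{Pareto set} $P$, and $F(P)$ is the Pareto front.

For a nonempty $I\subseteq\{1,\ldots,m\}$, let $v^I(x)$ and $\theta^I(x)$ be the solution and the optimal value of
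\[
\min_{d\in\R^n}\;\max_{j\in I}\;\nabla f_j(x)^Td+\tfrac12\|d\|^2 .
\]
We omit the superscript when $I=\{1,\ldots,m\}$. By \cite{FS}, $v^I$ is continuous, $-v^I(x)$ is the element of minimum norm of $\operatorname{conv}\{\nabla f_j(x)\mid j\in I\}$, and
\begin{equation}\label{eq:v}
\theta^I(x)=-\tfrac12\|v^I(x)\|^2,\qquad \nabla f_j(x)^Tv^I(x)\le-\|v^I(x)\|^2\quad\forall j\in I .
\end{equation}

Stepsizes are taken from $\A=\{\alpha_0\delta^h\mid h=0,1,\ldots\}$, where $\alpha_0>0$ and $\delta\in(0,1)$. We write $X\oplus w$ for the set obtained from $X$ by adding $w$ and deleting the points that $w$ dominates. With this notation, an iteration of \texttt{IFSD} is given in Algorithm~\ref{alg:ifsd}. The order of the two loops is left free in \cite{LM}.

\begin{algorithm}[h]
\caption{One iteration of \texttt{IFSD} \cite{LM}}\label{alg:ifsd}
Input: a set $X^k$ of mutually nondominated points, $\gamma\in(0,1)$\;
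$\hat X=X^k$\;
\ForAll{$x\in X^k$ that still belong to $\hat X$ when their turn comes}{
 $z=x+\alpha v(x)$, with $\alpha\in\A$ largest such that $F(x+\alpha v(x))\le F(x)+\one\gamma\alpha\theta(x)$\;
 $\hat X=\hat X\oplus z$\;
 \ForAll{$I$ with $\theta^I(z)<0$, as long as $z\in\hat X$}{
  $\hat X=\hat X\oplus(z+\alpha v^I(z))$, with $\alpha\in\A$ largest such that no $y\in\hat X$ has $F(y)\le F(z+\alpha v^I(z))$\label{step:explore}\;
 }
}
\Return $X^{k+1}=\hat X$
\end{algorithm}

The iteration is well defined and keeps the points of $\hat X$ mutually nondominated \cite[Propositions 3.1--3.3]{LM}. A sequence of points $x_k\in X^k$ is \textit{linked} if each $x_{k+1}$ is generated while $x_k$ is processed. The hypothesis and the statement of the main theorem of \cite{LM} are as follows.

\begin{assumption}\label{ass}
The initial set $X^0$ is finite, its points are mutually nondominated, and it contains a point $x_0$ for which $\Lev=\bigcup_{j=1}^m\{x\mid f_j(x)\le f_j(x_0)\}$ is compact.
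\end{assumption}

\begin{proposition}[{\cite[Proposition 3.4]{LM}}]\label{prop:LM}
Under Assumption~\ref{ass}, every linked sequence of \texttt{IFSD} has limit points, and all of them are Pareto-stationary.
\end{proposition}

To discuss holes we need two more notions. The \textit{Chebyshev scalarization} with reference point $r\in\R^m$ (see \cite{PS}) is
\[
\varphi_r(y)=\max_{j=1,\ldots,m}\,\big(f_j(y)-r_j\big).
\]
Every weakly Pareto optimal $x$ minimizes $\varphi_{F(x)}$, so these scalarizations reach all of the front, convex or not. With $\Lambda$ the unit simplex of $\R^m$, the usual stationarity measure for a max-function \cite{Polak} is
\[
\sigma_r(y)=\min_{\lambda\in\Lambda}\Big\{\tfrac12\Big\|\sum_j\lambda_j\nabla f_j(y)\Big\|^2+\sum_j\lambda_j\big(\varphi_r(y)-f_j(y)+r_j\big)\Big\}.
\]
It is nonnegative and continuous in $(r,y)$. It vanishes exactly when $0$ is a convex combination of the gradients of the objectives that attain the maximum in $\varphi_r(y)$.

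The \textit{covering error} of a finite set $X$ is its additive $\eps$-indicator \cite{ZTLFF},
\[
E(X)=\sup_{x\in\R^n}\;\min_{y\in X}\;\varphi_{F(x)}(y).
\]
Thus $E(X)\le\eps$ means that for every $x\in\R^n$ some $y\in X$ satisfies $F(y)\le F(x)+\eps\one$.

\subsection{\texttt{IFSD} may stall}\label{sec:stall}
As long as $z$ keeps improving, however slightly, the longest step from $z$ can yield a slightly better copy of a point found before. The copy is accepted, so shorter steps are never tried. It also deletes the older point before that point is processed. For this reason Proposition~\ref{prop:LM} can be extended neither to coverage of the front nor to arbitrary sequences $x_k\in X^k$.

\begin{proposition}\label{prop:stall}
Let $\alpha_0=1$ and $\delta,\gamma\in(0,1)$, and let the subsets be examined in the order $\{1\},\{2\},\{1,2\}$. For each of the following strongly convex problems there are a starting point and a processing order for which \texttt{IFSD} gives $|X^k|=3$ for all $k\ge1$, with the stated outcome.
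\begin{itemize}
\item[(a)] For the JOS problem \cite{JOS} in $\R^5$, $f_1(x)=\frac15\|x\|^2$ and $f_2(x)=\frac15\|x-2\cdot\one\|^2$, we have $E(X^k)\ge9/25$ for all $k$. This holds although each iteration starts from a minimizer of $\theta$ over $X^k$.
\item[(b)] For $f_{1,2}(x)=\frac14(x_1\pm1)^2+\frac18(x_2\pm1)^2+\frac14x_3^2$ in $\R^3$, some sequence of points of the sets $X^k$ converges to a point that is not Pareto-stationary.
\end{itemize}
\end{proposition}
\begin{proof}
(a) Fix $a\perp\one$ with $\|a\|^2=5$, write $[s,t]=s\one+ta$, and let $q=3/5$. Then $F([s,t])=(s^2+t^2,(s-2)^2+t^2)$. For $s\in[0,2]$ we have $v([s,t])=-\frac25ta$ and $\theta([s,t])=-\frac25t^2$. The unit steps from $[1,t]$ along $v$, $v^{\{1\}}$ and $v^{\{2\}}$ lead to
\[
[1,qt],\qquad[3/5,qt],\qquad[7/5,qt].
\]
The first one passes the Armijo test, because $(1-q^2)t^2\ge\frac25t^2$.

Consider points with $s\in\{3/5,1,7/5\}$ and $0<t\le q$. If two of them have different $s$, each is strictly better in one objective, since the values of $s^2$, and those of $(s-2)^2$, differ by at least $16/25>q^2$. If they have the same $s$, the one with smaller $t$ dominates.

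Start from $X^0=\{[1,1]\}$ and always process the point with $s=1$ first. From $[1,q^{2k}]$ we obtain $z=[1,q^{2k+1}]$, and the three unit steps from $z$ are all accepted. The first two delete the old lateral points, if there are any, and the third deletes $z$. Hence
\[
X^k=\{[3/5,q^{2k}],\,[1,q^{2k}],\,[7/5,q^{2k}]\}\qquad(k\ge1),
\]
and $\theta$ is constant on $X^k$. The Pareto optimal point $[4/5,0]$ has values $(16/25,36/25)$, and each point of $X^k$ exceeds one of them by at least $9/25$.

(b) The unit steps from $(0,0,t)$ lead to $(0,0,t/2)$, $(-\frac12,-\frac14,t/2)$ and $(\frac12,\frac14,t/2)$. The first one lowers both objectives by $3t^2/16\ge t^2/8=|\theta(0,0,t)|$. Apart from the common term $x_3^2/4$, the values of $128F$ at the three points are $(48,48)$, $(17,97)$ and $(97,17)$, and that term contributes at most $8$ when $|x_3|\le1/2$. The argument of (a), started from $(0,0,1)$, therefore shows that $X^k$ consists of these three points with $x_3=4^{-k}$. At the limit $(\frac12,\frac14,0)$ the gradients are $(\frac34,\frac5{16},0)$ and $(-\frac14,-\frac3{16},0)$, which are linearly independent.
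\end{proof}

\begin{remark}
Example (a) also applies to \cite[Algorithm 2.1]{LMP}, which explores only proper subsets $I$ and uses $-\|v\|^2$ in place of $\theta$ in the Armijo test. For $\gamma\le4/5$ the same computation gives $X^k=\{[3/5,q^{k+1}],[1,q^k],[7/5,q^{k+1}]\}$. The central point is now the unique least stationary one, so the ordering rule of \cite{LMP} forces the stall. These examples concern exact arithmetic. In (a), rounding or a fixed stationarity threshold would eventually stop the central point, so there is no conflict with the experiments in \cite{LM,LMP}.
\end{remark}

\section{Covering Front Steepest Descent}\label{sec:cfsd}
For $\eta>0$, we say that a point $w$ is \textit{$\eta$-covered} by $X$ if $F(y)\le F(w)+\eta\one$ for some $y\in X$. Let
\[
M^I(x)=\max_{j=1,\ldots,m}\big(-\nabla f_j(x)^Tv^I(x)\big),
\]
so that $M^I(x)\ge\|v^I(x)\|^2$ by \eqref{eq:v}. The \textit{trial points} of $x$ at tolerance $\eta$ form the finite set
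\[
\T(x,\eta)=\big\{x+\alpha v^I(x)\;\big|\;\emptyset\ne I\subseteq\{1,\ldots,m\},\ \alpha\in\A,\ \alpha M^I(x)\ge\eta\big\}.
\]
These are the usual backtracking points, up to the moment when the linear model no longer predicts a gain of $\eta$ in any objective. Algorithm~\ref{alg:cfsd} defines the \textit{Covering Front Steepest Descent} (\texttt{CFSD}) method.

\begin{algorithm}[h]
\caption{\texttt{CoveringFrontSteepestDescent}}\label{alg:cfsd}
Input: $F$, $X^0$, $\alpha_0>0$, $\delta\in(0,1)$, $\eta_0>0$\;
\For{$k=0,1,\ldots$}{
 $\hat X=X^k$\;
 \ForAll{$x\in X^k$ and $w\in\T(x,\eta_k)$, in any order}{
  \If{$w$ is not $\eta_k$-covered by $\hat X$}{
   $\hat X=\hat X\oplus w$\label{step:accept}\;
  }
 }
 Optionally, update $\hat X$ by one iteration of \texttt{IFSD}\label{step:opt}\;
 $X^{k+1}=\hat X$\;
 Choose $\eta_{k+1}\in(0,\eta_k]$\;
}
\end{algorithm}

The inner loop differs from that of \texttt{IFSD} in three ways:
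\begin{itemize}
\item a new point must beat each point of the list by more than $\eta_k$ in some objective;
\item backtracking continues after a point has been accepted;
\item every point of $X^k$ is processed, even if it has been deleted in the meantime.
\end{itemize}
We call a point \textit{accepted} if it is added at step~\ref{step:accept}. Step~\ref{step:opt} is not needed for convergence; it allows the inner loop to be used as a safeguard on top of \texttt{IFSD}. The tolerances may be any prescribed sequence decreasing to zero, or may follow the \textit{halving rule}: $\eta_{k+1}=\eta_k/2$ if no point is accepted at iteration $k$, and $\eta_{k+1}=\eta_k$ otherwise.

These devices have been used before. The acceptance test is that of $\eps$-dominance archives \cite{LTDZ}. The optional step and the reduction of a parameter after a failure come from direct search \cite{CMVV}. The method of \cite{CDLL} also processes every point and keeps several trial points. Our contribution is the proof that, combined with the directions $v^I$, they leave no holes.

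\subsection{Convergence analysis}\label{sec:conv}
Assumption~\ref{ass} holds from now on. Fix positive constants $G,R,D$ such that
\[
\|\nabla f_j(x)\|\le G,\qquad|f_j(x)-f_j(y)|\le R,\qquad\|x-y\|\le D
\]
for all $j$ and all $x,y\in\Lev$. Let $B$ be the compact convex set of points within distance $\alpha_0G$ of $\operatorname{conv}\Lev$, and let
\[
\omega(s)=\max\{\|\nabla f_j(x)-\nabla f_j(y)\|\mid x,y\in B,\ \|x-y\|\le s,\ 1\le j\le m\}.
\]
Then $\omega$ is nondecreasing, $\omega(s)\to0$ as $s\to0$, and
\begin{equation}\label{eq:taylor}
f_j(x+d)\le f_j(x)+\nabla f_j(x)^Td+\|d\|\,\omega(\|d\|)\qquad\text{if }x\in\Lev,\ \|d\|\le\alpha_0G .
\end{equation}
This applies to every $d=\alpha v^I(x)$ with $\alpha\in\A$. By a \textit{list} we mean any value taken by $\hat X$ during the run.

\begin{lemma}\label{lem:basic}
Every list is a finite set of mutually nondominated points of $\Lev$. If $w$ belongs to a list, every later list contains a point $y$ with $F(y)\le F(w)$. Moreover, $0\le E(X^{k+1})\le E(X^k)\le R$, and the supremum defining $E(X^k)$ can be restricted to $x\in\Lev$.
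\end{lemma}
\begin{proof}
Each iteration makes finitely many updates. An update adds a point that is not dominated by the list, and deletes exactly the points that the new one dominates. This gives mutual nondominance and, by induction, the second claim.

In particular, each list contains some $y$ with $F(y)\le F(x_0)$. If $x\notin\Lev$, then $F(y)<F(x)$. Such an $x$ is not in the list, and it contributes a negative value to the supremum defining $E$. Points of the list contribute $0$, and points of $\Lev$ at most $R$. Monotonicity of $E(X^k)$ follows from the second claim.
\end{proof}

We will use the following consequence several times. If $w$ belongs to a list, and $w'$ is not $c$-covered by that list or by some later one, then
\begin{equation}\label{eq:sep}
f_j(w)-f_j(w')>c\qquad\text{for some }j .
\end{equation}

\begin{definition}
A set $X$ is \textit{$\eta$-saturated} if, for all $x\in X$, every point of $\T(x,\eta)$ is $\eta$-covered by $X$.
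\end{definition}

\begin{lemma}\label{lem:sat}
The halving rule gives $\eta_k\to0$. Whenever $\eta_k\to0$, there are positive numbers $\zeta_k\to0$ such that $X^k$ is $\zeta_k$-saturated for all $k$.
\end{lemma}
\begin{proof}
If the halving rule kept $\eta_k=\eta$ forever, infinitely many points would be accepted at tolerance $\eta$. By \eqref{eq:sep}, their images would be more than $\eta$ apart from each other. This is impossible in the bounded set $F(\Lev)$.

Let $e_k$ be the least $e\ge0$ such that for each $x\in X^{k+1}$ some $y\in X^k$ has $F(y)\le F(x)+e\one$. Suppose that $e_k>c>0$ for infinitely many $k$. For each such $k$, pick a point of $X^{k+1}$ that is not $c$-covered by $X^k$. By \eqref{eq:sep}, the images of these points are more than $c$ apart, which is again impossible. Hence $e_k\to0$.

Put $\zeta_k=\eta_k+e_k$ and let $x\in X^k$. Every point of $\T(x,\zeta_k)\subseteq\T(x,\eta_k)$ is $\eta_k$-covered by the list once it has been examined. It is therefore $\eta_k$-covered by $X^{k+1}$, and $\zeta_k$-covered by $X^k$.
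\end{proof}

We must now show that a saturated set has no holes. The difficulty is that the directions $v^I$ do not depend on the reference point $r$, and that the list only retains trial points up to covering. The next lemma provides the multipliers in $\sigma_r$. In its application $b_j$ is the slack of objective $j$, and hypothesis \eqref{eq:block} says that every relative gain along a partial descent direction is paid for by a comparable relative loss. The sets $I_s$ in the proof are built in the manner of Wolfe's nearest point method \cite{Wolfe}.

\begin{lemma}\label{lem:mult}
Let $g_1,\ldots,g_m\in\R^n$ and $b_1,\ldots,b_m,K,\eps>0$. Let $p^I$ be the element of minimum norm of $\operatorname{conv}\{g_j\mid j\in I\}$. Suppose that
\begin{equation}\label{eq:block}
\min_{j=1,\ldots,m}\frac{g_j^Tp^I}{b_j}\le-\frac1K\max_{j=1,\ldots,m}\frac{g_j^Tp^I}{b_j}\qquad\text{whenever }1\in I\text{ and }\|p^I\|>\eps .
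\end{equation}
Then some $\lambda\in\Lambda$ satisfies $\|\sum_j\lambda_jg_j\|\le\eps$ and $\sum_j\lambda_jb_j\le2(1+K)^{m-1}b_1$.
\end{lemma}
\begin{proof}
Start from $I_0=\{1\}$. Given $I_s\ni1$, write $p_s=p^{I_s}=\sum_j\lambda^s_jg_j$, where $\lambda^s\in\Lambda$ has support $S_s\subseteq I_s$. The optimality conditions for $p_s$ are
\begin{equation}\label{eq:opt}
g_i^Tp_s\ge\|p_s\|^2\quad(i\in I_s),\qquad g_i^Tp_s=\|p_s\|^2\quad(i\in S_s).
\end{equation}
Stop if $\|p_s\|\le\eps$. Otherwise let $U_s=\max_jg_j^Tp_s/b_j$, so that
\begin{equation}\label{eq:U}
b_1U_s\ge g_1^Tp_s\ge\|p_s\|^2>0 .
\end{equation}
By \eqref{eq:block} there is an index $j_s$ with $g_{j_s}^Tp_s\le-b_{j_s}U_s/K<0$. Set $I_{s+1}=\{1\}\cup S_s\cup\{j_s\}$. The vector $p_s$ lies in $\operatorname{conv}\{g_j\mid j\in I_{s+1}\}$ but violates the optimality condition at $j_s$, so $\|p_{s+1}\|<\|p_s\|$. No set is repeated, and the process stops at some index $N$. We take $\lambda=\lambda^N$, which satisfies the first inequality.

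Let $J=S_N\setminus\{1\}$. For $j\in J$, let $s(j)$ be the largest $s<N$ with $j\notin S_s$; it exists because $S_0=\{1\}$. Since $j\in S_{s(j)+1}\subseteq I_{s(j)+1}$, we have $j=j_{s(j)}$. In particular, the numbers $s(j)$ are distinct.

Fix $j\in J$ and put $s=s(j)$. We bound the terms of $p_N^Tp_s=\sum_i\lambda_ig_i^Tp_s$ as follows.
\begin{itemize}
\item If $i\in J$ and $s(i)<s$, then $i\in S_s$, so $g_i^Tp_s\le b_1U_s$ by \eqref{eq:opt} and \eqref{eq:U}. The same bound holds for $i=1$.
\item If $i=j$, then $g_i^Tp_s\le-b_jU_s/K$.
\item If $i\in J$ and $s(i)>s$, then $g_i^Tp_s\le b_iU_s$.
\end{itemize}
On the other hand, $p_N^Tp_s\ge-\|p_N\|\|p_s\|\ge-\|p_s\|^2\ge-b_1U_s$. Dividing by $U_s$, we obtain
\[
\lambda_jb_j\le K\Big(2b_1+\sum_{i\in J:\,s(i)>s(j)}\lambda_ib_i\Big).
\]
Now start from $2b_1$ and add the terms $\lambda_jb_j$, $j\in J$, in decreasing order of $s(j)$. Each addition multiplies the total by at most $1+K$. Since $|J|\le m-1$,
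\[
\sum_j\lambda_jb_j\le2b_1+\sum_{j\in J}\lambda_jb_j\le2(1+K)^{m-1}b_1 .\qedhere
\]
\end{proof}

From now on,
\[
K=4m/\delta,\qquad C_0=4mK(1+K)^{m-1}.
\]
To find a point of the list at which \eqref{eq:block} holds, we minimize a logarithmic barrier, as in the method of centers \cite{Huard}. The barrier appears only in the proof.

\begin{proposition}\label{prop:key}
Let $X\subseteq\Lev$ be a finite, nonempty, $\eta$-saturated set of mutually nondominated points. Put $\tau=2K\eta$, and let $\eps>0$ satisfy
\begin{equation}\label{eq:cond}
m\tau\le\alpha_0\eps^2,\qquad\omega(m\tau/\eps)\le\eps/(2K).
\end{equation}
Then $\|v(x)\|\le\eps$ for all $x\in X$. Moreover, for every $r\in\R^m$ there are $y\in X$ and $\lambda\in\Lambda$ such that
\begin{gather}
\Big\|\sum_j\lambda_j\nabla f_j(y)\Big\|\le\eps,\qquad\sum_j\lambda_j\big(\varphi_r(y)-f_j(y)+r_j\big)\le C_0\eta,\label{eq:kkt}\\
\varphi_r(y)\le\min_{x\in X}\varphi_r(x)+m\tau\log(m+2R/\tau).\label{eq:best}
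\end{gather}
\end{proposition}
\begin{proof}
\textit{Stationarity of all points.} Suppose that $x\in X$ and that $v=v(x)$ has $\|v\|>\eps$. Then $\alpha_0\|v\|^2>m\tau$, so some $\alpha\in\A$ satisfies $\delta m\tau<\alpha\|v\|^2\le m\tau$. Since $\delta m\tau=8m^2\eta$, the point $w=x+\alpha v$ belongs to $\T(x,\eta)$. Also $\alpha\|v\|\le m\tau/\eps$, so $\omega(\alpha\|v\|)\le\|v\|/2$. By \eqref{eq:v} and \eqref{eq:taylor},
\[
F(w)\le F(x)-\tfrac12\alpha\|v\|^2\one<F(x)-\eta\one .
\]
A point of $X$ that $\eta$-covers $w$ then dominates $x$, a contradiction.

\textit{Choice of $y$.} Fix $r$ and define
\[
\Psi(x,t)=t-\tau\sum_{j=1}^m\log\big(r_j+t-f_j(x)\big),\qquad x\in X,\quad t>\varphi_r(x).
\]
For each $x$, this function tends to $+\infty$ at both ends of the range of $t$. As $X$ is finite, $\Psi$ has a minimizer $(y,t)$. Put $b_j=r_j+t-f_j(y)>0$ and $g_j=\nabla f_j(y)$, and renumber the objectives so that $b_1=\min_jb_j$. Optimality in $t$ gives $\sum_j\tau/b_j=1$. Hence
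\begin{equation}\label{eq:b1}
\tau\le b_1\le m\tau,\qquad t=\varphi_r(y)+b_1 .
\end{equation}

\textit{Proof of \eqref{eq:kkt}.} We claim that \eqref{eq:block} holds. Otherwise there is a set $I\ni1$ such that $p=-v^I(y)$ has $\|p\|>\eps$ and
\[
u_j>-U/K\quad\text{for all }j,\qquad\text{where }u_j=g_j^Tp/b_j,\quad U=\max_ju_j .
\]
We have $U\ge u_1\ge\|p\|^2/b_1>\eps^2/(m\tau)\ge1/\alpha_0$. So some $\alpha\in\A$ satisfies $\delta<\alpha U\le1$. For this stepsize,
\[
\alpha\|p\|\le\frac{\|p\|}{U}\le\frac{b_1}{\|p\|}\le\frac{b_1}{\eps}\le\frac{m\tau}{\eps},\qquad
\alpha M^I(y)=\alpha\max_jb_ju_j\ge\alpha b_1U>\delta\tau>\eta .
\]
Thus $y-\alpha p\in\T(y,\eta)$, and some $y'\in X$ has $F(y')\le F(y-\alpha p)+\eta\one$. Let $b_j'=r_j+t-f_j(y')$. From \eqref{eq:taylor}, \eqref{eq:cond} and $\eta\le b_1/(2K)$ we get
\[
b_j'\ge b_j+\alpha b_ju_j-\frac{b_1}{\eps}\cdot\frac{\eps}{2K}-\eta\ge b_j\Big(1+\alpha u_j-\frac1K\Big).
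\]
Therefore $b_j'/b_j\ge1-2/K>0$ for all $j$. For an index with $u_j=U$ we have the better bound $b_j'/b_j\ge1+\delta-1/K\ge(1+\delta)(1-2/K)$. By Bernoulli's inequality,
\[
\prod_{j=1}^m\frac{b_j'}{b_j}\ge(1+\delta)\Big(1-\frac2K\Big)^m\ge(1+\delta)\Big(1-\frac\delta2\Big)>1 .
\]
So $(y',t)$ is in the domain of $\Psi$ and $\Psi(y',t)<\Psi(y,t)$. This contradiction proves the claim. Lemma~\ref{lem:mult} now gives \eqref{eq:kkt}, because $\varphi_r(y)-f_j(y)+r_j=b_j-b_1\le b_j$ and $b_1\le2mK\eta$.

\textit{Proof of \eqref{eq:best}.} Let $\tilde y$ minimize $\varphi_r$ over $X$. Put $\tilde t=\varphi_r(\tilde y)+\tau$ and $\tilde b_j=r_j+\tilde t-f_j(\tilde y)\ge\tau$. By \eqref{eq:b1},
\[
\varphi_r(y)-\varphi_r(\tilde y)\le t-\tilde t\le R+(m-1)\tau .
\]
Hence $b_j-\tilde b_j\le2R+(m-1)\tau$, and so $b_j/\tilde b_j\le m+2R/\tau$. Finally, $\Psi(y,t)\le\Psi(\tilde y,\tilde t)$ yields $t-\tilde t\le\tau\sum_j\log(b_j/\tilde b_j)\le m\tau\log(m+2R/\tau)$.
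\end{proof}

We can now prove the main result. Recall that $f$ is \textit{pseudoconvex} if $f(x)<f(y)$ implies $\nabla f(y)^T(x-y)<0$. This class contains the differentiable convex functions and is closed under composition with scalar functions of positive derivative, so it allows nonconvex fronts.

\begin{theorem}\label{thm:main}
Let $F$ be continuously differentiable and let Assumption~\ref{ass} hold. Let $\{X^k\}$ be generated by Algorithm~\ref{alg:cfsd}, with or without step~\ref{step:opt}, using the halving rule or any tolerances $\eta_k\to0$.
\begin{itemize}
\item[(a)] $\max_{x\in X^k}\|v(x)\|\to0$. In particular, every sequence $x_k\in X^k$, linked or not, has limit points, and all of them are Pareto-stationary.
\item[(b)] For every $\eps>0$ there is $\bar k$ such that, for all $k\ge\bar k$ and all $r\in\R^m$, some $y\in X^k$ satisfies
\[
\sigma_r(y)\le\eps\qquad\text{and}\qquad\varphi_r(y)\le\min_{x\in X^k}\varphi_r(x)+\eps .
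\]
\item[(c)] If all $f_j$ are pseudoconvex, then $E(X^k)\to0$. Every point of the Pareto front is the limit of a sequence $F(y_k)$ with $y_k\in X^k$, and all limit points in (a) are weakly Pareto optimal.
\item[(d)] If all $f_j$ are strictly convex, then $X^k\to P$ and $F(X^k)\to F(P)$ in Hausdorff distance.
\end{itemize}
\end{theorem}
\begin{proof}
(a), (b) By Lemmas~\ref{lem:basic} and \ref{lem:sat}, $X^k$ lies in the compact set $\Lev$ and is $\zeta_k$-saturated, with $\zeta_k\to0$. For any fixed $\eps'>0$, condition \eqref{eq:cond} holds for the pair $(\zeta_k,\eps')$ once $k$ is large. Proposition~\ref{prop:key} then gives $\|v\|\le\eps'$ on $X^k$. For each $r$ it also gives a point $y\in X^k$ that satisfies $\sigma_r(y)\le(\eps')^2/2+C_0\zeta_k$ and \eqref{eq:best}. The error term in \eqref{eq:best} does not depend on $r$ and tends to zero with $\zeta_k$. Since $\eps'$ is arbitrary and $v$ is continuous, both statements follow.

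(c) The sequence $E(X^k)$ is nonincreasing. Suppose that $E(X^k)>c>0$ for all $k$. Then there are points $w_k\in\Lev$ such that $\varphi_{F(w_k)}>c$ on $X^k$. By (b), there are $y_k\in X^k$ with $\sigma_{F(w_k)}(y_k)\to0$. Along a subsequence, $w_k\to\bar w$ and $y_k\to\bar y$, so that
\[
\sigma_{F(\bar w)}(\bar y)=0,\qquad\varphi_{F(\bar w)}(\bar y)\ge c .
\]
Thus $\sum_j\lambda_j\nabla f_j(\bar y)=0$ for some $\lambda\in\Lambda$ supported on indices with $f_j(\bar y)-f_j(\bar w)\ge c$. For these indices pseudoconvexity gives $\nabla f_j(\bar y)^T(\bar w-\bar y)<0$, a contradiction. Hence $E(X^k)\to0$.

For any $x\in\R^n$ we can choose $y_k\in X^k$ with
\begin{equation}\label{eq:yk}
F(y_k)\le F(x)+E(X^k)\one .
\end{equation}
Every limit point $\bar y$ of $\{y_k\}$ has $F(\bar y)\le F(x)$. If $x\in P$, equality must hold, so $F(y_k)\to F(x)$. Next, let $\bar x$ be a limit point of a sequence $x_k\in X^k$. If some $x$ had $F(x)<F(\bar x)$, the point $y_k$ in \eqref{eq:yk} would dominate $x_k$ for infinitely many $k$. So $\bar x$ is weakly Pareto optimal.

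(d) Let $x$ be weakly Pareto optimal and let $F(y)\le F(x)$. Then $y=x$, since otherwise $F((x+y)/2)<F(x)$. Hence $P$ coincides with the set of weakly Pareto optimal points, which is a closed subset of $\Lev$. By (c) and compactness, $\max_{x\in X^k}\operatorname{dist}(x,P)\to0$.

For $x\in P$, the same observation shows that the points in \eqref{eq:yk} converge to $x$. The functions $\operatorname{dist}(\cdot,X^k)$ are $1$-Lipschitz and tend to zero pointwise on the compact set $P$, so they do so uniformly. This proves $X^k\to P$. The images converge because $F$ is uniformly continuous on $\Lev$.
\end{proof}

Most of the theorem survives if only the first of our three changes is made to \texttt{IFSD}.

\begin{proposition}\label{prop:minimal}
Modify step~\ref{step:explore} of Algorithm~\ref{alg:ifsd} as follows: use the largest $\alpha\in\A$ such that $\alpha M^I(z)\ge\eta_k$ and $z+\alpha v^I(z)$ is not $\eta_k$-covered by $\hat X$, and add no point if there is no such $\alpha$. Let $\mathcal K$ be the set of iterations in which this step never adds a point. Set $\eta_{k+1}=\eta_k/2$ for $k\in\mathcal K$, and $\eta_{k+1}=\eta_k$ otherwise.

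Then, for any order of the loops, $\mathcal K$ is infinite, statements (a) and (b) of Theorem~\ref{thm:main} hold for the subsequence $\{X^{k+1}\}_{k\in\mathcal K}$, and statements (c) and (d) hold for the whole sequence.
\end{proposition}
\begin{proof}
Lemma~\ref{lem:basic} and the first paragraph of the proof of Lemma~\ref{lem:sat} apply unchanged. So $\mathcal K$ is infinite and $\eta_k\to0$.

Let $k\in\mathcal K$. Each point of $X^{k+1}$ is one of the points $z$ of that iteration. Indeed, only such points are added, and a point $x\in X^k$ that is never deleted is processed with $z=x$. Since step~\ref{step:explore} adds nothing, each $z$ stays in $\hat X$ throughout its inner loop, and all points of $\T(z,\eta_k)$ are found to be $\eta_k$-covered. By Lemma~\ref{lem:basic}, $X^{k+1}$ is $\eta_k$-saturated.

The proof of Theorem~\ref{thm:main} now gives (a), (b) and, for pseudoconvex objectives, $E\to0$ along this subsequence. By monotonicity, $E(X^k)\to0$ along the whole sequence. The rest of the proof of (c) and (d) uses only this fact and Lemma~\ref{lem:basic}.
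\end{proof}

\section{Complexity results}\label{sec:compl}
We return to Algorithm~\ref{alg:cfsd} and assume in addition that the gradients are $L$-Lipschitz on $B$. Then $\omega(s)\le Ls$, and \eqref{eq:cond} holds with
\[
\eps^2=C_1\eta,\qquad C_1=2mK\max\{1/\alpha_0,\,2KL\}.
\]
The bounds rest on two facts. Under convexity a saturated list has small covering error, and a list with small covering error leaves room for few new points.

\begin{lemma}\label{lem:err}
If $X^k$ is $\eta$-saturated, then $\max_{x\in X^k}\|v(x)\|^2\le C_1\eta$ and $\sup_r\min_{y\in X^k}\sigma_r(y)\le(C_1/2+C_0)\eta$. Moreover,
\[
E(X^k)\le\begin{cases}D\sqrt{C_1\eta}+C_0\eta&\text{if all $f_j$ are convex,}\\[2pt] \big(C_1/(2\mu)+C_0\big)\eta&\text{if all $f_j$ are $\mu$-strongly convex.}\end{cases}
\]
\end{lemma}
\begin{proof}
The first two bounds restate Proposition~\ref{prop:key}. For the others, let $x\in\Lev$ and $r=F(x)$. Take $y$ and $\lambda$ as in \eqref{eq:kkt}, and put $g=\sum_j\lambda_j\nabla f_j(y)$, so that $\|g\|^2\le C_1\eta$. With $\mu=0$ in the convex case,
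\[
\varphi_r(y)-C_0\eta\le\sum_j\lambda_j\big(f_j(y)-f_j(x)\big)\le g^T(y-x)-\frac\mu2\|y-x\|^2 .
\]
The right-hand side is at most $D\|g\|$, and at most $\|g\|^2/(2\mu)$ if $\mu>0$.
\end{proof}

The next proof refines the grid count used for approximate Pareto sets \cite{PY,LTDZ}.

\begin{lemma}\label{lem:count}
The number of points accepted at a given tolerance $\eta$, from iteration $k$ onwards, is at most
\[
\frac{2E(X^k)}{\eta}\Big(1+\frac{4R}{\eta}\Big)^{m-1}.
\]
\end{lemma}
\begin{proof}
For $j<m$, the values of $f_j-f_m$ on $\Lev$ lie in an interval of length $2R$. Split it into at most $1+4R/\eta$ intervals of length at most $\eta/2$. This divides the accepted points into at most $(1+4R/\eta)^{m-1}$ classes. For $w,w'$ in the same class and every $j$,
\begin{equation}\label{eq:class}
\big|\big(f_j(w)-f_j(w')\big)-\big(f_m(w)-f_m(w')\big)\big|\le\eta/2 .
\end{equation}
Let $w_1,\ldots,w_N$ be the points of a nonempty class, in order of acceptance. By \eqref{eq:sep} and \eqref{eq:class}, $f_m(w_i)-f_m(w_{i+1})>\eta/2$. Summing and using \eqref{eq:class} again gives $F(w_N)\le F(w_1)-\frac{N-2}{2}\eta\one$. Some $y\in X^k$ therefore satisfies
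\[
F(y)\le F(w_N)+E(X^k)\one\le F(w_1)+\Big(E(X^k)-\frac{N-2}{2}\eta\Big)\one .
\]
Since $w_1$ was accepted, Lemma~\ref{lem:basic} shows that it is not $\eta$-covered by $X^k$. Thus $E(X^k)-\frac{N-2}2\eta>\eta$, that is, $N<2E(X^k)/\eta$.
\end{proof}

\begin{theorem}\label{thm:compl}
Run Algorithm~\ref{alg:cfsd} with the halving rule and without step~\ref{step:opt}, storing computed values so that nothing is evaluated twice. For $\eps\in(0,1/2)$, it reaches a list $X^k$ such that
\begin{itemize}
\item[(a)] $\max_{x\in X^k}\|v(x)\|\le\eps$ and $\sup_r\min_{y\in X^k}\sigma_r(y)\le\eps^2$, at cost $O(\eps^{-2m})$;
\item[(b)] the conditions in (a) hold and $E(X^k)\le\eps$, at cost $O(\eps^{-(2m-1)})$, if all $f_j$ are convex;
\item[(c)] $E(X^k)\le\eps$, at cost $O(\eps^{-(m-1)})$, if all $f_j$ are $\mu$-strongly convex.
\end{itemize}
Here the cost is the total number of iterations, accepted points and Jacobian evaluations. The same bounds, multiplied by $\log(1/\eps)$, hold for the evaluations of $F$. The constants depend only on $m,L,G,R,D,\mu,|X^0|$ and $\alpha_0,\delta,\eta_0$.
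\end{theorem}
\begin{proof}
Let stage $s$ consist of the iterations with tolerance $\bar\eta_s=2^{-s}\eta_0$. Each stage is finite, and its last iteration is the only one in which no point is accepted. The list at that iteration is $\bar\eta_s$-saturated and is the first list of stage $s+1$.

Let $\nu=0,\frac12,1$ in cases (a), (b), (c), respectively. By Lemmas~\ref{lem:basic} and \ref{lem:err}, the first list of stage $s$ has covering error $O(\bar\eta_s^{\,\nu})$. By Lemma~\ref{lem:count}, $O(\bar\eta_s^{\,\nu-m})$ points are accepted in that stage. Since $m-\nu\ge1$, these bounds grow geometrically, and $N=O(\bar\eta_S^{\,\nu-m})$ points are accepted in stages $0,\ldots,S$.

These stages contain at most $N+S+1$ iterations. Jacobians are needed at no more than $|X^0|+N$ points. Since $M^I\le G^2$ on $\Lev$, each of these points has at most $2^m\big(1+\max\{0,\log_{1/\delta}(\alpha_0G^2/\bar\eta_S)\}\big)$ trial points over all the stages. By Lemma~\ref{lem:err}, it suffices to take $\bar\eta_S$ of order $\eps^2$ in (a) and (b), and of order $\eps$ in (c).
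\end{proof}

The algorithm is the same in the three cases and uses none of the problem constants. A standard volume argument shows that the order in (c) is needed just to write down the answer.

\begin{proposition}\label{prop:lower}
Let $f_j(x)=\frac12\|x-\mathbf e_j\|^2$ on $\R^m$, where $\mathbf e_1,\ldots,\mathbf e_m$ is the standard basis. There is $c_m>0$ such that $E(X)\le\eps$ implies $|X|\ge c_m\eps^{-(m-1)}$.
\end{proposition}
\begin{proof}
Let $Q=\{x\in\Lambda\mid x\ge\one/(2m)\}$ and $\pi(x)=(f_j(x)-f_m(x))_{j<m}=(x_m-x_j)_{j<m}$. The set $\pi(Q)$ has positive volume in $\R^{m-1}$. Given $x\in Q$, take $y\in X$ with $d=F(y)-F(x)\le\eps\one$. The point $x$ minimizes $\sum_jx_jf_j(\cdot)$, so $\sum_jx_jd_j\ge0$. It follows that $d_j\ge-\eps/x_j\ge-2m\eps$ for all $j$, and hence $\|\pi(y)-\pi(x)\|_\infty\le(2m+1)\eps$. Thus $|X|$ cubes of side $(4m+2)\eps$ cover $\pi(Q)$.
\end{proof}

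So the evaluation count in Theorem~\ref{thm:compl}(c) is optimal, up to the logarithm, among methods that evaluate the points they return. We make no such claim for methods that return interpolated points, or for cases (a) and (b).

With prescribed tolerances, the iteration bound for convex problems no longer involves $m$. The proof uses the classical nearly active sets of minimax methods \cite{DM}.

\begin{proposition}\label{prop:rate}
Let all $f_j$ be convex and let $\eta_k\le\eta_0/(k+1)^2$. Put $\bar L=\max\{L,1/\alpha_0\}$. There is a constant $C_2$, depending only on $\bar L,G,R,D,\delta,\eta_0$, such that Algorithm~\ref{alg:cfsd} satisfies
\[
\frac1{2\bar L}\max_{x\in X^k}\|v(x)\|^2\le E(X^k)\le\frac{C_2}{k+1}\qquad\text{for all }k .
\]
\end{proposition}
\begin{proof}
With Lipschitz gradients, the last term of \eqref{eq:taylor} can be replaced by $L\|d\|^2/2$. For $x\in X^k$, the step $v(x)/\bar L$ thus lowers every objective by at least $\|v(x)\|^2/(2\bar L)$. No point of $X^k$ dominates $x$, and the first inequality follows.

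Let $c=\min\{1/(2\bar LD),1/(6G)\}$ and $\kappa=\min\{\delta c/(4D),1/(4R)\}$. Fix $x\in\Lev$, put $r=F(x)$, and let $y$ minimize $\varphi_r$ over $X^k$. Suppose that $\Delta=\varphi_r(y)>0$, and set
\[
I=\{j\mid f_j(y)-r_j>\Delta/2\},\qquad v=v^I(y).
\]
By convexity, $\nabla f_j(y)^T(y-x)>\Delta/2$ for $j\in I$. Since $-v$ is a convex combination of these gradients, $\|v\|>\Delta/(2D)$. Hence $c\Delta<\|v\|/\bar L\le\alpha_0\|v\|$, and there is $\alpha\in\A$ such that $\ell=\alpha\|v\|\in(\delta c\Delta,c\Delta]$. Note that $L\ell\le\|v\|\le G$. The point $w=y+\alpha v$ satisfies
\begin{align*}
f_j(w)-r_j&\le\Delta-\tfrac12\ell\|v\|\le\Delta-\kappa\Delta^2&&(j\in I),\\
f_j(w)-r_j&\le\tfrac12\Delta+\tfrac32G\ell\le\tfrac34\Delta\le\Delta-\kappa\Delta^2&&(j\notin I),
\end{align*}
where we used $\Delta\le R$. If $w\in\T(y,\eta_k)$, it is $\eta_k$-covered by $X^{k+1}$. Otherwise $\eta_k>\alpha M^I(y)\ge\ell\|v\|\ge\kappa\Delta^2$, while $\min_{X^{k+1}}\varphi_r\le\Delta$ by Lemma~\ref{lem:basic}. In both cases,
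\[
\min_{X^{k+1}}\varphi_r\le\Delta-\kappa\Delta^2+\eta_k .
\]
If instead $\Delta\le0$, then $\min_{X^{k+1}}\varphi_r\le0$.

Write $E_k=E(X^k)$. The function $t-\kappa t^2$ is increasing on $[0,R]$, so taking the supremum over $x$ gives
\[
E_{k+1}\le E_k-\kappa E_k^2+\eta_k\le\frac{E_k}{1+\kappa E_k}+\eta_k .
\]
Let $C_2=\max\{2/\kappa,6\eta_0\}$. Then $E_0\le R\le C_2$. If $E_k\le C_2/(k+1)$, then
\[
E_{k+1}\le\frac{C_2}{k+3}+\frac{C_2}{6(k+1)^2}\le\frac{C_2}{k+3}+\frac{C_2}{(k+2)(k+3)}=\frac{C_2}{k+2}.\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:concl}
A list can be stationary at all of its points and still miss most of the Pareto front, and \texttt{IFSD} can converge to such a list. A vanishing tolerance in the acceptance test removes this defect. Under the assumptions of \cite{LM}, the lists become stationary for all Chebyshev scalarizations simultaneously, and they recover the whole front when the objectives are pseudoconvex.

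For general nonconvex problems the guarantee is of first order and does not imply global optimality. The constants in Theorem~\ref{thm:compl} grow quickly with $m$, and we have not tried to optimize them. Our results are theoretical; a numerical comparison with the methods of \cite{LM,LMP} and an extension to constrained problems remain to be carried out.

\end{document}
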